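\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rout}{R_{\mathrm{out}}}
\newcommand{\Rin}{R_{\mathrm{in}}}

\title{An approximation scheme for planar alignment with two supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The alignment problem asks for one partition of $n$ spatial units
  into contiguous supports that is close to each of $k$ given
  partitions, each of which has its own populations.  It is NP-hard on
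  planar maps even with two supports.  Here, we give a polynomial-time
  approximation scheme for planar maps with two supports and any fixed
  $k$.  In time $n^{O(k/\eps)}$ it finds two contiguous supports whose
  cost exceeds the optimum by at most an $\eps$ fraction of the
  largest total population.  We show that, unless $\mathrm{P} =
  \mathrm{NP}$, the error cannot be made multiplicative, and there is
  no such scheme if planarity is dropped or if either $k$ or the
  number of supports is unbounded.  Finally, we extend the scheme to
  trading disputed units among any number of supports, provided that
  the undisputed part of each support is nonempty and contiguous and
  that each disputed area is claimed by only two supports.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A disease map is drawn over a set of \emph{spatial units}, such as
census tracts, which are merged into contiguous \emph{supports} large
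enough to give stable rates.  Different age strata have different
populations, so they lead to different collections of supports.
McDaniel, Mikler, Tiwari and Patterson~\cite{source} ask how to
\emph{align} these collections: how to find one collection of
contiguous supports such that no stratum has to move much of its
population to reach it.

Contiguity is the main obstacle.  For example, take four units $u_1,
u_2, u_3, u_4$ in a row, with collections $\cS = \{\{u_1,u_2,u_3\},
\{u_4\}\}$ and $\cT = \{\{u_1\}, \{u_2,u_3,u_4\}\}$.  Let the
populations be $100, 10, 40, 100$ in $\cS$ and $100, 40, 10, 100$ in
$\cT$.  If each disputed unit follows the collection with more people
in it, then each collection moves only 10 people.  However, the
resulting supports $\{u_1,u_3\}$ and $\{u_2,u_4\}$ are not contiguous.
The best contiguous choice is $\{u_1,u_2\}, \{u_3,u_4\}$, and it moves
40.  On a 2-dimensional map, a support may reach a unit along a long
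corridor, and that corridor may cut off distant parts of another
support.

We describe a map by its connected adjacency graph $G$ on the set $U$
of $n \ge 2$ units.  A set of units is \emph{contiguous} if it induces
a connected subgraph.  If the units are connected regions of the
plane, adjacent when they share a boundary segment, then $G$ is
planar.  A \emph{collection} is a partition of $U$ into contiguous
supports.  The weighted distance $d_w(\cC,\cA)$ is the least
population $p_\cC(X)$ of a set $X \subseteq U$ such that $\cC$ and
$\cA$ induce the same partition of $U \setminus X$.  Thus $X$ is the
set of units that are swapped.

\begin{problem}[The Alignment Problem]~

  \textbf{Input}: A connected graph $G$ on $U$, an integer $m$, and a
  set $\sC$ of $k$ collections of at most $m$ supports each.  Each
  $\cC \in \sC$ has populations $p_\cC : U \to \{0,1,2,\dots\}$.

  \textbf{Output}: A collection $\cA$ of at most $m$ supports that
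  minimizes the cost $\max_{\cC \in \sC} d_w(\cC,\cA)$.
  \label{prob:alignment}
\end{problem}

The statement in~\cite{source} does not bound the number of output
supports, although the algorithms there return at most $m$.  We make
this bound part of the problem.  We write $\OPT$ for the minimum cost,
and $P = \max_\cC p_\cC(U)$.  Throughout, $0 < \eps < 1$, and running
times omit a factor polynomial in the bit length of the populations.

McDaniel et al.\ show that the problem is NP-hard on planar maps with
$k = m = 2$.  They propose heuristics based on scheduling and fair
division, and they leave the maintenance of contiguity to future work.
Our main result (Theorem~\ref{thm:main}) is that \emph{for planar $G$
  and $m = 2$, a contiguous alignment of cost at most $\OPT + \eps P$
  can be found in time $n^{O(k/\eps)}$}.  For the population that each
collection keeps in place, the guarantee is a factor of $1-\eps$.  The
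same factor holds for the population of each stratum in each support,
so the thresholds needed for stable rates are approximately preserved.

In Section~\ref{sec:tractability}, we treat two supports on maps of
small treewidth.  In Section~\ref{sec:hardness}, we show that the
error in the cost must be additive, and that planarity and some bound
on each of $k$ and $m$ are needed, unless $\mathrm{P} = \mathrm{NP}$.
In Section~\ref{sec:scheme}, we prove the main result.  We do so by
merging adjacent units until the treewidth is logarithmic, in such a
way that every division into two contiguous supports survives on
almost all of the units.  We then apply the scheme to any number of
supports, when their undisputed parts are contiguous and each disputed
area has two claimants.  We do not settle the general case of a fixed
$m \ge 3$, which is discussed in Section~\ref{sec:conclusion}.

\section{Tractability results}
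\label{sec:tractability}

In this section, we record the dynamic program on which the scheme
relies.  A \emph{split} of a graph is an ordered partition $(A_1,A_2)$
of its vertices in which each part is connected or empty.

We use the following result of Bodlaender, Cygan, Kratsch and
Nederlof~\cite{rank}.  Given a family $\mathcal{F}$ of partitions of a
set $B$, one can find in time $|\mathcal{F}| \cdot 2^{O(|B|)}$ a
subfamily of at most $2^{|B|-1}$ partitions which \emph{represents}
$\mathcal{F}$.  This means that if a partition of $B$ has join $\{B\}$
with some member of $\mathcal{F}$, then it has join $\{B\}$ with some
member of the subfamily.  Duarte et al.~\cite{bond} apply this result
to splits in a similar way.

\begin{lemma}
  Let $G$ have $n$ vertices and treewidth $t$, and let each vertex $v$
  carry a vector $w(v) \in \{0,\dots,W\}^\ell$.  In time $2^{O(t)}
  (nW)^{O(\ell)}$ one can list all vectors $w(A_1)$ attained by splits
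  $(A_1,A_2)$, each with a split that attains it.
  \label{lem:dp}
\end{lemma}

\begin{proof}
  List the two splits with an empty part separately.  For the others,
  try all pairs $a \in A_1$, $b \in A_2$.  A coloring with colors 1
  and 2 that respects this choice is a split exactly when its
  monochromatic edges, together with an extra edge $ab$, connect all
  vertices.  Compute a nice tree decomposition of width $O(t)$ in time
  $2^{O(t)} n^{O(1)}$~\cite{twapprox}, and add $a$ and $b$ to every
  bag.

  A partial solution at a node with bag $B$ colors the vertices
  introduced so far, in such a way that each monochromatic component
  meets $B$.  Its components, with $a$ and $b$ joined, partition $B$.
  Group the partial solutions by their coloring of $B$ and by the
  total vector of the forgotten vertices of color 1.  Within a group,
  whether a given completion succeeds depends on the partial solution
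  only through one condition: its partition must have join $\{B\}$
  with the partition induced by the completion.  Hence we may keep
  only a representing subfamily of each group after every step.  Each
  table then has $2^{O(t)} (nW+1)^\ell$ entries, and a step combines
  at most two tables.
\end{proof}

\section{Hardness results}
\label{sec:hardness}

In this section, we show what limits a scheme must have.  First, the
cost has no multiplicative approximation for planar $G$ and $k = m =
2$, unless $\mathrm{P} = \mathrm{NP}$.  It is NP-hard to decide
whether two vertex sets $Y_1, Y_2$ of a planar graph lie in disjoint
connected subgraphs~\cite{gray}.  Attach a leaf $a$ to a vertex of
$Y_1$, and a leaf $b$ to a vertex of $Y_2$.  Let
\begin{equation}
  \cS = \{U \setminus \{b\}, \{b\}\}, \qquad
  \cT = \{\{a\}, U \setminus \{a\}\}.
  \label{eq:st}
\end{equation}
Let $p_\cS$ be the indicator of $Y_1 \cup \{a,b\}$, and $p_\cT$ that
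of $Y_2 \cup \{a,b\}$.  Then $\OPT = 0$ exactly when the two subgraphs
exist.  Here and below we use that disjoint connected sets in a
connected graph can be grown into a collection.

\begin{theorem}
  There is a constant $\gamma > 0$ such that, unless $\mathrm{P} =
  \mathrm{NP}$, no polynomial-time algorithm guarantees cost $\OPT +
  \gamma P$ in any of the following cases: (a) $G$ is planar, $m = 2$,
  and $k$ is unbounded; (b) $G$ is arbitrary and $k = m = 2$; (c) $G$
  is planar, $k \le 5$, and $m$ is unbounded.
  \label{thm:hard}
\end{theorem}

\begin{proof}
  For some $\eta > 0$, it is NP-hard to tell whether a 3-CNF formula
  with $N$ clauses is satisfiable or every assignment violates at
  least $\eta N$ clauses~\cite{pcp}.  Replace each clause by two,
  using a fresh variable $y$: its positive literals together with $y$,
  and its negative literals together with $\neg y$.  This preserves
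  the minimum number of violated clauses.  Each clause is now entirely
  positive or entirely negative, and has at most four variables.

  (a) As in the hardness proof of~\cite{source}, take units $a$ and
  $b$, and one unit per variable adjacent to both.  Each positive
  clause gives a copy of $\cS$ from Equation~\ref{eq:st}, and each
  negative clause a copy of $\cT$.  This copy has population 12 on
  $a$, 12 on $b$, and 12 spread equally over the variables of the
  clause.  Read a variable as true if it shares a support with $a$.  A
  satisfying assignment gives cost at most 9.  If the formula is
  unsatisfiable, then in any alignment some collection must swap $a$,
  $b$, or all variables of its clause, at cost at least 12.  Here $P =
  36$.

  (b) Add to this graph one unit per clause, adjacent to its
  variables, and take the two collections of Equation~\ref{eq:st}.
  Give $a$ and $b$ population $N$ in both.  Give population 1 to the
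  positive clauses in $\cS$, and to the negative clauses in $\cT$.  A
  satisfying assignment gives cost 0.  In an alignment of cost less
  than $N$, neither $a$ nor $b$ is swapped, so they lie in different
  supports.  By contiguity, a violated positive clause is not in the
  support of $a$, and a violated negative clause is not in that of
  $b$.  In the unsatisfiable case the cost is therefore at least $\eta
  N/2$, while $P = 3N$.

  (c) Vertex cover in cubic graphs is APX-hard~\cite{cubic}.  Let
  $(V,E)$ be cubic with minimum cover size $\tau$, a value that we may
  guess.  Note that $|E| \le 3\tau$ and $|V| \le 2\tau$.  By Vizing's
  theorem, $E$ is a disjoint union of at most four nonempty matchings
  $E_j$.  Fix a point $z_v$ in the plane for each $v \in V$.  Draw
  each $E_j$ by disjoint polygonal curves with polynomially many
  bends, avoiding the other points~\cite{pach}, with the four drawings
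  in general position.  Turn the crossings into units, add edges to
  make the plane graph connected, and attach a path $z_v u_v u'_v$ to
  each $z_v$.

  The collection $\cC_0$ is grown from the sets $\{z_v\}$ and
  $\{u_v,u'_v\}$, and has populations $4,4,1$ on $z_v,u_v,u'_v$.  The
  collection $\cC_j$ is grown from three sets for each $vw \in E_j$:
  $\{u'_v\}$, $\{u'_w\}$, and the curve of $vw$ together with $u_v$
  and $u_w$.  It has population 1 on each of these four named units.
  All other populations are 0, and $m = n$.

  Given a minimum cover, use the supports $\{u_v\}$ and $\{u'_v\}$ for
  $v$ in the cover, and $\{u_v,u'_v\}$ otherwise.  Grow the remaining
  supports from the sets $\{z_v\}$.  The distance is at most $\tau$
  from $\cC_0$, and at most $|E_j|$ from $\cC_j$.

  Conversely, given an alignment, let $V_1$ consist of the $v$ for
  which $u_v$ and $z_v$ share a support.  Let $V_2$ consist of the
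  other $v$ for which $u_v$ and $u'_v$ are separated.  The distance
  from $\cC_0$ is at least $4|V_1| + |V_2|$.  An edge $vw$ with no end
  in $V_1$ costs its collection at least 1, because $u_v$ and $u_w$
  are separated.  It costs at least 2 if it has no end in $V_1 \cup
  V_2$.  If there are $e$ edges of this last kind, the distances sum
  to at least $|E| + |V_1| + |V_2| + e$, and we obtain a cover of size
  at most $|V_1| + |V_2| + e$.

  Now divide the populations of $\cC_0$ by $\tau$ and those of $\cC_j$
  by $|E_j|$; a common factor would restore integrality.  Then $\OPT
  \le 1$ and $P \le 18$.  An alignment of cost at most $1 + 18\gamma$
  yields a cover of size at most $(1+18\gamma)(|E|+\tau) - |E| \le
  (1+72\gamma)\tau$.
\end{proof}

\section{An approximation scheme for the 2-dimensional case}
\label{sec:scheme}

In this section, we prove the main result.  The boundary between two
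contiguous supports of a planar map is a cycle in the dual graph.  We
first show that this cycle can be moved away from a suitable face
while chosen units stay on their sides (Section~\ref{sec:reroute}).
We use this to reduce the treewidth (Section~\ref{sec:merge}), and
then derive the schemes (Sections~\ref{sec:two} and~\ref{sec:many}).

The overall plan follows the layering method of Baker~\cite{baker} and
its contraction form due to Klein~\cite{klein}.  These methods do not
apply directly, since giving a whole layer to one support can break
the other into many pieces.  The scheme for connected maximum
cut~\cite{cmc} requires only one side to be connected.  The closest
earlier result is due to Gahlawat, Rathod and Zehavi~\cite{tcycle}.
They show that a cycle through $t$ terminals can be made to avoid the
center of $O(\log t)$ concentric cycles that enclose no terminal.
From them, and from Adler et al.~\cite{adler}, we take the idea of
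studying a solution with the fewest edges off the concentric cycles,
and of rerouting parallel strands.  Lemma~\ref{lem:reroute} preserves
the sides on which faces lie, rather than visits to terminals.  It
also allows terminals close to the center, as long as their number
grows slowly with the distance.  This second feature is what makes the
running time polynomial.

\subsection{Rerouting the boundary between two supports}
\label{sec:reroute}

\begin{definition}[Layers and rings]~

  Let $H$ be a simple plane graph, and let $H_1 = H$.  The
  \emph{layer} $V_i$ is the set of vertices on the outer face of
  $H_i$, and $H_{i+1} = H_i - V_i$.  The vertices of $V_i$ have
  \emph{level} $i$.  A \emph{ring} of level $i$ is a cycle contained
  in the boundary of the outer face of $H_i$.
\end{definition}

We use two elementary facts.
\begin{itemize}
\item[(F1)] A cycle made of ring edges is a ring.  Rings of the same
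  level have disjoint interiors.  Every connected subgraph of
  $H_{i+1}$ lies in the interior of one ring of level $i$, and all
  vertices in that interior have level greater than $i$.
\item[(F2)] No path of $H_i$ has distinct ends on a ring $R$ of level
  $i$ and otherwise lies outside $R$, since it would hide an arc of
  $R$ from the outer face.  Hence two rings share at most one vertex,
  and two rings of level $i$ are not joined by two disjoint paths of
  $H_i$.
\end{itemize}
By (F1), the rings form a tree under containment.  We regard the whole
plane as its root.

Now let some points in the faces of $H$ be given, which we call
\emph{marks}.  A ring is \emph{live} if its interior contains a mark.
Let $\beta_h$ be the number of live rings of level $h$, plus the
number of marks that lie inside no ring of level $h$.  This number is
nondecreasing in $h$.  Two cycles are \emph{equivalent} if they divide
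the marks into the same two classes.

\begin{lemma}
  There is an absolute rational constant $\lambda > 1$ with the
  following property.  If $\beta_h \le \lambda^h$ for all $h \ge 1$,
  then every cycle with marks on both sides is equivalent to a cycle
  that has no vertex on the outer face.
  \label{lem:reroute}
\end{lemma}

\begin{proof}
  We choose an integer $h_0$ and the constant $\lambda$ at the end,
  with $\lambda^{h_0} < 2$.  There are at least two marks.  So for
  each $i \le h_0$ there is exactly one live ring $R_i$ of level $i$,
  and it contains all marks.

  Call an edge \emph{free} if it lies on a live ring.  Among the
  cycles equivalent to the given one, let $Z$ have the fewest edges
  that are not free.  Suppose for a contradiction that $Z$ meets
  $V_1$.  Then $Z$ is not a live ring.  It enters the interior of
  $R_{h_0}$, so it meets each of $R_1, \dots, R_{h_0}$.

  To \emph{flip} a set of unmarked faces is to take the symmetric
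  difference of $Z$ with the boundary of that set.  If the result is a
  cycle, it is equivalent to $Z$.

  A \emph{visit} to a live ring $R$ is a component of $Z \cap R$.  The
  cycle $Z$ leaves a visit in two directions.  The visit is an
  \emph{inner touch} if both lead inside $R$, an \emph{outer touch} if
  both lead outside, and a \emph{crossing} otherwise.  The open arcs
  of $R$ between consecutive visits are \emph{ears}.  Let $v_h$ be the
  number of visits to live rings of level $h$, and let $S_h = v_1 +
  \dots + v_h$.  We will bound $S_{h_0}$ from below and from above.

  \paragraph{Claim 1.}
  Let $Q$ be a subpath of $Z$ that meets a live ring $R$ exactly in
  its two distinct ends.  Suppose that $Q$ and an arc $\alpha$ of $R$
  bound an open region $\Delta$ which is disjoint from $R$ and has no
  marks.  Then the interior of $\alpha$ contains a touch from the side
  of $R$ opposite to $\Delta$.

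  We may take $\Delta$ minimal.  Then $Z$ avoids $\Delta$, since a
  piece of $Z$ in $\Delta$ would bound a smaller such region.  So
  every visit contained in the interior of $\alpha$ is a touch of the
  required kind.  Suppose there is none.  The arc $\alpha$ is not
  contained in $Z$, because $Z$ has marks on both sides.  It therefore
  contains exactly one ear.  Flipping $\Delta$ replaces a subpath
  containing $Q$ by this ear.  By (F1) and (F2), some edge of $Q$ is
  not free, which contradicts the choice of $Z$.

  \paragraph{Claim 2.}
  A live ring of level $i$ has at most $2(\beta_i - 1)$ outer touches.

  Let $R^+$ be the parent of a live ring $R$, with interior $\Omega$.
  The \emph{side branches} of $R$ are the other live children of
  $R^+$, and the marks of $\Omega$ that lie in no child.  Let $b(R)$
  be the total number of side branches of $R$ and of its ancestors.
  Then $b(R) \le \beta_i - 1$.  We show by induction that $R$ has at
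  most $2b(R)$ outer touches.

  Each outer touch lies on a component $Q$ of $Z \cap \Omega$.  By
  (F2), this component has no other visit to $R$, so it avoids the
  interior of $R$.  Suppose first that $Q$ is the only component,
  which is always so when $i = 1$.  Then $R$ has one outer touch.
  Since $Z$ avoids the interior of $R$, some mark lies outside $R$,
  and $b(R) \ge 1$.

  Otherwise each such $Q$ has distinct ends on $R^+$.  Let $\Delta_Q$
  be the component of $\Omega \setminus Q$ that does not contain the
  interior of $R$.  These regions are pairwise disjoint, because every
  such $Q$ touches $R$.  By Claim~1, the regions without marks give
  distinct outer touches of $R^+$.  Charge each remaining region to
  the side branch of one of its marks.  A single mark is charged at
  most once.  A sibling $R'$ is charged at most twice: by (F2) at most
  one $Q$ meets $R'$, and at most one $\Delta_Q$ contains $R'$.  This
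  completes the induction.

  \paragraph{Claim 3.}
  $S_{h_0} \ge h_0(h_0-1)$.

  By Claim~2, the rings $R_1, \dots, R_{h_0}$ have no outer touches.
  Let $R_i$ have $c_i$ crossings and $t_i$ inner touches.  If $c_i >
  0$, then $Z$ has a piece outside $R_i$, and Claim~1 gives an inner
  touch.  If $c_i = 0$, then every visit is an inner touch.  Either
  way $t_i \ge 1$.

  Let $i < h_0$.  Every component of $Z$ in the interior of $R_i$
  meets $R_{i+1}$.  Indeed, one that did not would not be the only
  component, so it would have distinct ends and cut off a region
  without marks.  Claim~1 would then give an outer touch.  Now follow
  $Z$ from each of its $c_i + 2t_i$ inward departures from $R_i$ to
  its first arrival at $R_{i+1}$.  These arrivals are distinct
  crossings.  Hence $c_{i+1} \ge c_i + 2$, so $v_i \ge 2(i-1)$ for all
  $i \le h_0$.

  \paragraph{Claim 4.}
  There is an absolute constant $K$ such that $S_h \le K(v_{h+1} +
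  h\beta_{h+1}^2)$ for all $h \ge 1$.

  Write $\beta = \beta_{h+1}$.  In this claim, ears and visits belong
  to the live rings of level at most $h$, of which there are at most
  $h\beta$.  Let $\Gamma$ be the union of $Z$ and these rings, with
  all visits contracted.  If a flip turns $Z$ into a cycle of
  $\Gamma$, it also turns $Z$ into a cycle of $H$.  This is because
  each contracted piece is a path, and by parity the result uses just
  the subpath between its two points of attachment, if there are any.
  Also, an edge of $Z$ that leaves a contracted piece is not free.

  A \emph{junction} is a vertex of $\Gamma$ on two or more rings.  By
  (F2), each ring has at most $\beta$ junctions.  Discard the ears
  whose closure contains a junction; there are at most $2h\beta^2$ of
  them.  The remaining ears are pairwise disjoint.  Working on the
  sphere, they cut the two sides of $Z$ into open discs, which we call
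  \emph{cells}.  The cells and the remaining ears are the nodes and
  edges of a forest.

  Fix a point $\infty$ in the outer face of $H$.  A cell is
  \emph{special} if its closure contains a mark, a junction or
  $\infty$.  There are at most $v_{h+1} + O(h\beta^2)$ special cells,
  for the following reasons.  A junction belongs to at most two cells.
  At most $\beta$ marks lie outside the rings of level $h+1$.  At most
  two cells have no ear.  Any other cell that contains a mark inside a
  ring $R'$ of level $h+1$ must meet $R' \setminus Z$.  Each component
  of $R' \setminus Z$ lies in one cell, and over all live $R'$ there
  are at most $v_{h+1} + \beta$ such components.

  A cell that contains a discarded ear is special.  So is a cell that
  contains a whole side of a ring, since one side has a mark and the
  other has $\infty$.  Hence a cell that is not special is a face of
  $\Gamma$, and each visit on its boundary has exactly two ear ends.
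  Such a cell has at least two ears.  Indeed, a cell with no ear is a
  side of $Z$, and contains a mark.  A cell bounded by one ear alone
  is a side of a ring.  If an unmarked cell is bounded by one ear and
  some edges of $Z$, then flipping it contradicts the choice of $Z$.

  Call a cell \emph{regular} if it is not special and has exactly two
  ears.  Call an ear \emph{good} if it is not discarded and both of
  its cells are regular.  Call it \emph{very good} if, in addition,
  the other ears of these two cells are good.  All leaves of the
  forest are special.  In any forest, the nodes of degree at least 3
  have total degree at most three times the number of leaves.  Hence
  only $O(v_{h+1} + h\beta^2)$ ears are not good, and at most three
  times as many are not very good.

  Now consider six consecutive visits to a ring $R$, joined by five
  very good ears.  We show that one of them is an outer touch.
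  Suppose not.  We rule out two patterns.

  \emph{Three consecutive crossings.}  Let these be $x_1, x_2, x_3$,
  with ears $\alpha = x_1x_2$ and $\alpha' = x_2x_3$.  Orient $Z$ so
  that it meets them in the cyclic order $x_2, x_3, x_1$.  The
  directions in which $Z$ crosses $R$ alternate along $R$, and they
  also alternate along $Z$.  So $x_1$ and $x_3$ have the same
  direction, and some crossing $z$ of $R$ lies strictly inside
  $Z[x_3,x_1]$.

  One cell of $\alpha$ is bounded by $\alpha$, two subpaths
  $Z[x_2,y_1]$ and $Z[y_3,x_1]$, and an ear $y_1y_3$.  One cell of
  $\alpha'$ is bounded by $\alpha'$, two subpaths $Z[x_3,y_2]$ and
  $Z[y_4,x_2]$, and an ear $y_2y_4$.  At a crossing, one ear leaves on
  each side of $Z$.  So each of the four subpaths has an edge, and
  none passes through a crossing.  Going once around $Z$, we obtain
  \[
    x_2 < y_1 \le x_3 < y_2 \le z \le y_3 < x_1 \le y_4 < x_2 .
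  \]
  Flipping both cells therefore gives the single cycle
  \[
    \alpha,\quad Z[x_1,y_4],\quad y_4y_2,\quad Z[y_2,y_3],\quad
    y_3y_1,\quad Z[y_1,x_3],\quad \alpha'.
  \]
  It gains only free edges and loses some that are not free, a
  contradiction.

  \emph{Two inner touches with at most two crossings between them.}
  Let $x$ be the first touch, and let $F$ be the cell just outside $R$
  at $x$.  Both ears at $x$ bound $F$, so they are its only ears.  If
  the next visit $y$ were an inner touch, then $F$ would have a third
  ear.  So $y$ is a crossing.  Follow $Z$ outward from $y$ to the next
  visit $z$, which by (F2) is not on $R$.  This subpath bounds $F$.
  Hence both ears at $z$ leave on the side of $Z$ away from $F$.

  On that side of the subpath lies the cell $F'$ that is just outside
  the next ear $yy'$ of $R$.  Thus $F'$ has an ear at $z$.  If $y'$
  were an inner touch, then both ears of $F'$ would lie on $R$, which
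  is impossible.  So $y'$ is a crossing, followed by the second touch.
  By the same argument from that touch, $Z$ leads outward from $y'$ to
  a visit $z'$ whose two ears both leave on the side of $F'$.  As $F'$
  is regular, its second ear $\omega$ joins $z$ to $z'$.

  Consider the other cell of $\omega$.  At both $z$ and $z'$, its
  boundary continues directly along the ring of $\omega$.  If this
  cell has at most two ears, it is therefore a side of that ring, and
  is special.  So $\omega$ is not good, and $yy'$ is not very good, a
  contradiction.

  Any sequence of six crossings and inner touches contains one of the
  two patterns.  Now divide the visits to each ring into blocks of
  six, leaving at most five over.  Each block contains an outer touch
  or an ear that is not very good.  By Claim~2 there are at most
  $2h\beta^2$ outer touches.  This proves Claim~4.

  To finish, let $\theta = K/(K+1)$.  Since $v_{h+1} = S_{h+1} - S_h$,
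  Claim~4 gives $S_h \le \theta S_{h+1} + h\lambda^{2h+2}$.  The
  sequence $S_h$ is bounded, so iterating gives
  \begin{equation}
    S_{h_0} \le \sum_{j \ge 0} \theta^j (h_0+j)\, \lambda^{2(h_0+j+1)}.
    \label{eq:series}
  \end{equation}
  At $\lambda = 1$ the right side equals $(K+1)(h_0+K)$.  Choose $h_0$
  so that this is less than $h_0(h_0-1)$.  The series is continuous in
  $\lambda$ near 1, so we can choose a rational $\lambda > 1$ with
  $\lambda^{h_0} < 2$ for which the strict inequality persists.  Then
  Equation~\ref{eq:series} contradicts Claim~3.
\end{proof}

\subsection{Merging units to reduce the treewidth}
\label{sec:merge}

A \emph{contraction} of $G$ merges disjoint contiguous sets of units
into single vertices.  Its splits are the splits of $G$ that divide no
merged set.  The contractions in the next theorem depend only on the
map, not on the collections or their populations.

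\begin{theorem}
  There are constants $c$ and $L_0$ with the following property.
  Given a connected planar graph $G$ on $n$ units and an integer $L
  \ge L_0$, one can compute, in time polynomial in $n$ and $L$,
  contractions $G_r$ of $G$ and sets $M_r \subseteq U$, for $0 \le r <
  L$, such that:
  \begin{itemize}
  \item[(a)] each unit lies outside at most $c \log_2(2n)$ of the sets
    $M_r$;
  \item[(b)] for every $r$, every split of $G$ agrees on $M_r$ with
    some split of $G_r$;
  \item[(c)] each $G_r$ has treewidth at most $cL$.
  \end{itemize}
  \label{thm:merge}
\end{theorem}

\begin{proof}
  Let $H$ be the plane dual of $G$, with each edge subdivided twice so
  that it is simple.  Its faces are the units.  Its cycles are the
  boundaries of the splits with two nonempty parts.  Choose any outer
  face.  Levels and rings refer to this drawing of $H$ unless we say
  otherwise.

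  With $\lambda$ from Lemma~\ref{lem:reroute}, fix an integer $h_1$
  with $\lambda^{h_1/2} \ge 2$.  Put $g = h_1 + 1$ and $q = L_0 = 2g$.
  Fix a rational $\delta > 0$ with $4\delta \le \log_2 \lambda$ and
  $\delta g < 1$.

  \paragraph{Choosing the marks.}
  For a unit $u$ and $i \ge 1$, let $n_i(u)$ be the number of units
  inside the ring of level $i$ that contains $u$, or $1/2$ if there is
  no such ring.  Let $n_i(u) = n$ for $i \le 0$.  Then $\log_2 n_i(u)$
  is nonincreasing in $i$, and its total drop is $\log_2(2n)$.  An
  integer $x$ is \emph{calm} for $u$ if
  \[
    n_{x+h}(u) \ge 2^{-\delta h}\, n_{x-h}(u)
    \qquad \text{for all } h \ge 1 .
  \]
  At most $5\log_2(2n)/\delta$ integers are not calm for $u$, by the
  covering argument behind the Hardy--Littlewood maximal inequality.
  Namely, each such $x$ is the center of an interval $[x-h,x+h]$ over
  which $\log_2 n_i(u)$ drops by more than $\delta h$.  Select
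  disjoint intervals greedily, longest first.  The selected radii sum
  to at most $\log_2(2n)/\delta$.  Each $x$ is within $2h$ of the
  center of a selected interval of some radius $h$, and $4h + 1 \le
  5h$.

  Fix $r$.  The \emph{cut levels} are the integers $x \ge L$ with $x
  \equiv r \pmod L$.  Let $M_r$ be the set of units for which every
  cut level is calm, and put one mark in each of these units.  Part
  (a) follows.

  We record the purpose of calmness.  Let $x$ be a cut level.  Let
  $\Omega$ be the interior of a ring of level $x-h$, or the whole
  plane if $x-h \le 0$.  Put two marks of $\Omega$ in the same
  \emph{group} if they lie inside the same ring of level $x+h$; marks
  inside no such ring form groups by themselves.  Each group accounts
  for at least a $2^{-\delta h}$ fraction of the units in $\Omega$, so
  \begin{equation}
    \text{the marks of $\Omega$ form at most $2^{\delta h}$ groups.}
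    \label{eq:groups}
  \end{equation}
  For $h = g$ there is at most one group.  It lies inside a ring of
  level $x+g$, since otherwise $n_i(u)$ would drop by a factor of at
  least 2.

  \paragraph{Deleting edges.}
  Start with $H' = H$, and repeat the following as long as possible.
  Find an edge of $H'$ that is not a bridge, joins levels $x$ and
  $x+1$ for a cut level $x$, and borders a face $f$ such that $H'$,
  redrawn with outer face $f$, satisfies the hypothesis of
  Lemma~\ref{lem:reroute}.  Delete this edge.

  This takes polynomial time.  The final graph $H'$ is connected and
  contains every ring of $H$.  Its faces are contiguous sets of units,
  and we let $G_r$ be the corresponding contraction.  By
  Lemma~\ref{lem:reroute}, applied at each deletion, every cycle of
  $H$ with marks on both sides is equivalent to a cycle of $H'$.  A
  split with all marks on one side agrees on $M_r$ with a split that
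  has an empty part.  This proves (b).

  Call a pair of nested rings $\Rout, \Rin$ \emph{clean} if their
  levels are $x-g$ and $x+g$ for a cut level $x$, and no mark lies
  between them.

  \paragraph{Claim.}
  A clean pair is joined by fewer than $q$ disjoint paths of $H'$.

  Suppose that $Q_0, \dots, Q_{q-1}$ are such paths, meeting the two
  rings only at their ends, and indexed cyclically around the annulus
  between them.  The path $Q_0$ has an edge $e$ between levels $x$ and
  $x+1$, and $e$ is not a bridge.  Let $f$ be a face at $e$.  Write
  $V'_j$ and $\beta'_j$ for the layers and the counts of $H'$ with
  outer face $f$, and call its rings $f$-rings.  We show that
  $\beta'_j \le \lambda^j$ for all $j$, so that $e$ could still be
  deleted.

  The levels of two vertices on a face of $H'$ differ by at most 1,
  since otherwise a ring would separate them.  Each vertex of
  $V'_{j+1}$ shares a face of $H'$ with a vertex of an earlier layer.
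  Hence all levels in $V'_1 \cup \dots \cup V'_j$ lie between $x-j+1$
  and $x+j$.  By (F1), each ring of level $x-j-1$ or $x+j+1$ lies
  inside one $f$-ring of level $j$, together with its side away from
  $f$.

  Apply Equation~\ref{eq:groups} with $h = j+1$ to the region $\Omega$
  that contains $f$, and count the marks outside $\Omega$ as one more
  group.  Each group contributes at most 1 to $\beta'_j$.  For $j \ge
  h_1$ this gives
  \[
    \beta'_j \le 1 + 2^{\delta(j+1)} \le 1 + \lambda^{j/2} \le \lambda^j .
  \]
  For smaller $j$ we use the paths.  The layers $V'_1, \dots,
  V'_{h_1}$ avoid $\Rout$ and $\Rin$, so they lie in the annulus.
  Every face there lies between two consecutive paths.  By induction,
  $V'_j$ lies in the closed sector from $Q_{-j}$ through $Q_0$ to
  $Q_j$, for $j \le h_1$.  The connected graph $\Rout \cup Q_g \cup
  \Rin$ therefore avoids these layers, and lies inside one $f$-ring of
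  level $h_1$.  So do all the marks, because the pair is clean.  Thus
  $\beta'_j \le 1$ for $j \le h_1$, which proves the claim.

  \paragraph{Bounding the treewidth.}
  A planar graph of treewidth at least $6t$ has a $t \times t$ grid
  minor~\cite{rst}.  Suppose that the treewidth of $H'$ exceeds a
  sufficiently large multiple of $L$.  The concentric cycles and the
  middle columns of the grid then give disjoint nested cycles $D_1,
  \dots, D_{4L+2q}$, outermost first, and $q$ disjoint connected
  subgraphs that each meet all of these cycles.  (Wherever the outer
  face lies, at least half of the concentric cycles are nested.)

  Let $a$ be the least level on $D_q$.  Each of the first $q$ cycles
  has a vertex of level at most $a$.  All vertices of $D_{q+j}$ have
  level at least $a+j$.  So for every level below $a+4L$, a single
  ring of that level surrounds the last $q$ cycles.

  Let $x$ be the first cut level with $x \ge a+g$, so that $x < a+2L$.
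  Among the surrounding rings there is a clean pair.  Indeed, if the
  one of level $x+g$ is live, then the pair of levels $x \pm g$ is
  clean by Equation~\ref{eq:groups}.  Otherwise the pair of levels
  $x+L \pm g$ is clean, as $L \ge 2g$.

  By the claim and Menger's theorem, some set $X$ of fewer than $q$
  vertices meets all paths between the two rings of this pair.
  However, $X$ misses one of the first $q$ cycles, one of the last $q$
  cycles, and one of the $q$ connected subgraphs.  The union of these
  three is connected.  It has a vertex on or outside $\Rout$ and a
  vertex inside $\Rin$, a contradiction.

  So $H'$ has treewidth $O(L)$.  Up to loops and parallel edges, $G_r$
  is the dual of $H'$.  Plane duality changes the treewidth by at most
  one~\cite{dual}, which proves (c).
\end{proof}

\subsection{Aligning collections of two supports}
\label{sec:two}

We first state the scheme for arbitrary weights.

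\begin{lemma}
  Let $G$ be connected and planar, with nonnegative integer weight
  functions $w_1, \dots, w_\ell$ on its $n$ vertices.  In time
  $n^{O(\ell/\eps)}$ one can compute a list of splits such that, for
  every split $(A_1,A_2)$, some listed split $(B_1,B_2)$ has $w_j(B_i)
  \ge (1-\eps)\, w_j(A_i)$ for all $i$ and $j$.
  \label{lem:list}
\end{lemma}

\begin{proof}
  Apply Theorem~\ref{thm:merge} with $L = \max\{L_0, \lceil 4c\ell
  \log_2(2n)/\eps \rceil\}$, and fix a split $(A_1,A_2)$.  Sum the
  ratios $w_j(A_i \setminus M_r)/w_j(A_i)$ over the at most $2\ell$
  pairs $i,j$ with $w_j(A_i) > 0$.  By (a), this sum has average at
  most $\eps/2$ over $r$.  By (b), some $G_r$ therefore has a split
  $(A'_1,A'_2)$ with $w_j(A'_i) \ge (1-\eps/2)\, w_j(A_i)$ for all $i$
  and $j$.

  Let $\mu_{ij}$ be the largest $w_j$-weight of a unit in $A'_i$, or 0
  if $A'_i$ is empty.  Try every $r$, and all $(n+1)^{2\ell}$ choices
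  of these numbers.  Let $\sigma_{ij} = \eps\mu_{ij}/(2n)$, and define
  the rounded weights
  \[
    w_{ij}(u) = \lfloor \min\{w_j(u), \mu_{ij}\} / \sigma_{ij} \rfloor
    \le 2n/\eps ,
  \]
  with $w_{ij} = 0$ if $\mu_{ij} = 0$.  Run Lemma~\ref{lem:dp} on
  $G_r$ with these $2\ell$ weights, summed over each merged set, and
  list every split that it returns.  The total time is $2^{O(L)}
  (n/\eps)^{O(\ell)} = n^{O(\ell/\eps)}$.

  For the correct choices, some listed split $(B_1,B_2)$ has the same
  rounded weights as $(A'_1,A'_2)$ on its first part, and hence also
  on its second.  Then
  \[
    w_j(B_i) \ge \sigma_{ij}\, w_{ij}(A'_i)
    \ge w_j(A'_i) - \eps\mu_{ij}/2
    \ge (1-\eps/2)\, w_j(A'_i) \ge (1-\eps)\, w_j(A_i). \qedhere
  \]
\end{proof}

\begin{theorem}
  Let $G$ be planar and $m = 2$.  In deterministic time
  $n^{O(k/\eps)}$ one can compute a list of alignments with the
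  following property.  For every alignment $\cA = (A_1,A_2)$, the list
  contains an alignment $\cA' = (A'_1,A'_2)$ such that, for all $\cC
  \in \sC$ and $i \in \{1,2\}$,
  \[
    p_\cC(U) - d_w(\cC,\cA') \ge (1-\eps)\big(p_\cC(U) - d_w(\cC,\cA)\big)
    \quad\text{and}\quad
    p_\cC(A'_i) \ge (1-\eps)\, p_\cC(A_i).
  \]
  In particular, the best listed alignment has cost at most $\OPT +
  \eps P$.
  \label{thm:main}
\end{theorem}

\begin{proof}
  Write $\cC = \{s_\cC^1, s_\cC^2\}$, allowing an empty support.
  Apply Lemma~\ref{lem:list} to the $2k$ functions obtained by
  restricting each $p_\cC$ to $s_\cC^1$ and to $s_\cC^2$.  The
  population $p_\cC(U) - d_w(\cC,\cA)$ that stays in place is the
  larger of
  \[
    p_\cC(s_\cC^1 \cap A_1) + p_\cC(s_\cC^2 \cap A_2)
    \quad\text{and}\quad
    p_\cC(s_\cC^1 \cap A_2) + p_\cC(s_\cC^2 \cap A_1).
  \]
  Each of the four terms retains at least a $1-\eps$ fraction of its
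  value.  This gives both inequalities.
\end{proof}

\subsection{Trading among any number of supports}
\label{sec:many}

The heuristics of~\cite{source} first match the supports across the
collections, and then trade only the disputed units.  Suppose that
such a matching is given, so that each collection gives each unit a
label in $\{1,\dots,m\}$.  The \emph{core} $K_i$ is the set of units
labeled $i$ by every collection.  The other units form the disputed
set $U'$, whose components are the \emph{disputed areas}.

A \emph{trade} gives each unit one of its labels, in such a way that
the units with each label are contiguous.  Its cost to $\cC$ is the
population of the units whose label differs from that in $\cC$.  Let
$\OPT'$ be the least possible maximum cost of a trade.

\begin{theorem}
  Let $G$ be planar, and let $m$ be arbitrary.  Suppose that every
  core is nonempty and contiguous, and that only two labels occur in
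  each disputed area.  Then a trade of maximum cost at most $\OPT' +
  \eps \max_\cC p_\cC(U')$ can be found in time $n^{O(k/\eps)}$.  If,
  moreover, $p_\cC(u) \le \rho\, p_{\cC'}(u)$ for all $\cC$, $\cC'$
  and $u$, where $\rho \ge 1$, then a trade of maximum cost at most
  $(1+\eps)\OPT'$ can be found in time $n^{O(k^2\rho/\eps)}$.
  \label{thm:many}
\end{theorem}

\begin{proof}
  Let $X$ be a disputed area with labels $i$ and $j$.  All its
  neighbors lie in cores.  Since the input supports are contiguous,
  $X$ is adjacent to both $K_i$ and $K_j$.  Form a connected planar
  graph $G_X$ from $G[X \cup K_i \cup K_j]$ by contracting $K_i$ to a
  vertex $a$ and $K_j$ to a vertex $b$.  The trades correspond exactly
  to the independent choices, for each $X$, of a split of $G_X$ with
  $a$ in the first part and $b$ in the second.

  Apply Lemma~\ref{lem:list} to each $G_X$ with $2k+2$ weight
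  functions.  These are the indicators of $a$ and of $b$, and the
  restrictions of each $p_\cC$ to its two label classes in $X$.  Keep
  the listed splits that place $a$ and $b$ correctly.  For any trade,
  one of them costs each $\cC$ at most $\eps\, p_\cC(X)$ more than
  that trade does on $X$.

  Let $P' = \max_\cC p_\cC(U')$, which we may assume is positive.
  Round the $k$ costs of each kept split down to multiples of $\eps
  P'/n$.  Process the areas one at a time, storing the at most
  $(n/\eps+1)^k$ attainable vectors of rounded total costs.  The best
  final vector gives a trade of maximum cost at most $\OPT' + 2\eps
  P'$.  Halving $\eps$ proves the first statement.

  In any trade, each disputed unit changes its label in at least one
  collection.  Under the second hypothesis, the $k$ costs therefore
  sum to at least $P'/\rho$.  So $P' \le k\rho\, \OPT'$, and it
  suffices to replace $\eps$ by $\eps/(k\rho)$.
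\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For planar maps with two supports and a fixed number of collections,
we have shown that the Alignment Problem can be solved to within any
fixed fraction of the population in polynomial time, with contiguity
maintained exactly.  The same holds for trades among many supports
with contiguous cores, when each disputed area has two claimants.  The
constants in Lemma~\ref{lem:reroute} are large, so the scheme is not
yet a practical algorithm.

The main case left open is that of planar maps with fixed $k$ and a
fixed $m \ge 3$.  Theorem~\ref{thm:hard} does not exclude a scheme
there.  Our rerouting argument does not cover it either, since it uses
that three parallel strands of the boundary belong to the same cycle.
It is also open whether, for $m = 2$ and fixed $k$, the exponent of
$n$ can be made independent of $\eps$.

\end{document}
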